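# Smoothing Methods for Variational Inequality and Complementarity Problems: Preservation of Strong Regularity Characterizes Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract** A smoothing method replaces the complementarity relation of a variational inequality by smooth equations built from the feasible set. Its analysis usually requires the resulting Jacobians to be nonsingular. In this paper, we determine when this can follow from strong regularity of the original problem. For a proper convex cone, a smoothing that serves all strongly regular problems exists if and only if the cone is symmetric. On any other proper cone, every sufficiently accurate $C^1$ smoothing, even one with auxiliary variables, has a singular solution for some strongly regular linear problem. On a symmetric cone, the logarithmic barrier retains the Lipschitz modulus of such problems exactly. We prove a local form of this classification for $C^2$-cone reducible convex sets with nonempty interior. We also show that the orthants are the only proper cones on which strong regularity always implies Clarke's nonsingularity condition for the normal map.

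**Key words:** Variational inequality problem, complementarity problem, smoothing method, strong regularity, symmetric cone

## 1. Introduction

Let $X\subset R^n$ be a closed convex set and $F:R^n\to R^n$ a continuously differentiable map. The variational inequality problem VI$(X,F)$ asks for a point $x$ such that $(x,F(x))$ belongs to
$$\Gamma(X)=\{(x,s)\mid x\in X,\ \ s^T(y-x)\ge0\ \ \forall y\in X\}.\tag{1.1}$$
When $X$ is a cone $K$ with dual cone $K^*$, this is the complementarity problem
$$x\in K,\qquad F(x)\in K^*,\qquad x^TF(x)=0.\tag{1.2}$$
A smoothing method approximates $\Gamma(X)$ by the zeros of a smooth map $\phi_\epsilon$ that does not depend on $F$. It then applies a Newton or quasi-Newton iteration to
$$F(x)-s=0,\qquad \phi_\epsilon(x,s,\lambda)=0,\tag{1.3}$$
where $\lambda$ collects any auxiliary variables. Barrier equations, smoothed projections and smoothed KKT systems all have this form.

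Li and Fukushima [14] proved global convergence of a Broyden-like method of this kind under a bounded level set assumption. For $X=R^n_+$, the $P_0$ property of $F$ makes the smoothed Jacobians nonsingular. For general $X$ they had to assume nonsingularity, or derive it from a positive definiteness condition, and their closing section comments on this difference. Later work gives sufficient conditions for boxes [15], general convex sets [18], the semidefinite cone [4] and symmetric cones [6].

The natural counterpart of the $P$-matrix property on a general set is Robinson's strong regularity [19], which on polyhedra amounts to coherent orientation [20]. We therefore ask for which sets there is *any* smoothing that turns every strongly regular problem into a nonsingular system.

We prove the following results. Here $K$ is a proper cone, that is, closed, convex, pointed and with nonempty interior. The set $\mathcal S(K)$ consists of the matrices $M$ for which (1.2) with $F(x)=Mx+q$ has a unique solution for every $q$, Lipschitz continuous in $q$.

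1. If $K$ is not symmetric, every sufficiently accurate $C^1$ smoothing has a singular solution for some $q$ and some $M$ in a fixed compact subset of $\mathcal S(K)$ (Theorem 4.1). For every convex $C^2$ barrier and every small barrier parameter, some such problem has at least three central points (Theorem 4.2).
2. If $K$ is symmetric with logarithmic barrier $f$, then $M\in\mathcal S(K)$ exactly when $\sup_x\|(M+\nabla^2f(x))^{-1}\|$ is finite. This supremum equals the Lipschitz modulus of the solution map (Theorem 5.1).
3. Let $X$ have nonempty interior and be $C^2$-reducible to $K$ at a point. A smoothing that preserves regularity at that point exists if and only if $K$ is symmetric (Theorem 6.1). For polyhedra, this means linear independence of the active facet normals.
4. Clarke's nonsingularity condition for the normal map holds for all $M\in\mathcal S(K)$ if and only if $K$ is an orthant (Theorem 7.1). In contrast, the corresponding condition is equivalent to strong regularity for the KKT systems of semidefinite programs at local minimizers [21].

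Symmetric cones have previously been characterized by self-scaled barriers [12, 17] and by gauge-reversing maps [23]. Those results start from exact identities or order relations for a given map. We assume no homogeneity, monotonicity or gradient structure of the smoothing. The obstruction also differs from the singularity caused by nonunique multipliers, which already occurs in projection problems [7].

Several ingredients are borrowed. Lemma 2.1 is Kummer's criterion [13]. The minimization in Section 4 adapts the construction of the Nesterov–Todd scaling point [17]. The second half of Lemma 3.4 is the classical link between reductivity and self-duality [22]. Lemma 5.1 is close to results of Gowda, Sznajder and Tao [10, 11], and the constant in Theorem 5.1 reduces on the orthant to that of Chen and Xiang [5].

Section 2 fixes the definitions. Section 3 constructs nonmonotone strongly regular matrices and gives a criterion for symmetry. Sections 4 and 5 treat nonsymmetric and symmetric cones, respectively. Section 6 turns to variational inequalities and Section 7 to generalized Jacobians. Section 8 discusses the scope of the results.

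## 2. Preliminaries

We write $\Pi_X$ for the Euclidean projection onto $X$ and $F'$ for the Jacobian of $F$. The map $z\mapsto(\Pi_X(z),\Pi_X(z)-z)$ is a bi-Lipschitz homeomorphism from $R^n$ onto $\Gamma(X)$, with inverse $(x,s)\mapsto x-s$. A proper cone is *symmetric* if its linear automorphisms act transitively on its interior and it is self-dual for some inner product.

A matrix $M$ is *strongly regular at* $(\bar x,\bar s)\in\Gamma(X)$ if $(x,s)\mapsto Mx-s$ maps a neighborhood of $(\bar x,\bar s)$ in $\Gamma(X)$ one-to-one onto an open set, with Lipschitz inverse. For $\bar s=F(\bar x)$ and $M=F'(\bar x)$, this is strong regularity of the solution $\bar x$ in the sense of [19].

Let $\Sigma_X(\bar x,\bar s)$ be the cone of all limits
$$(v,w)=\lim_{k\to\infty}(x_k-x_k',\ s_k'-s_k)/t_k,$$
where $t_k\downarrow0$ and both $(x_k,s_k)$ and $(x'_k,s'_k)$ tend to $(\bar x,\bar s)$ in $\Gamma(X)$. A diagonal argument shows that the set-valued map $\Sigma_X$ has a closed graph.

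**Lemma 2.1** *$M$ is strongly regular at $(\bar x,\bar s)$ if and only if $Mv+w\ne0$ for every nonzero $(v,w)\in\Sigma_X(\bar x,\bar s)$.*

**Proof** By compactness of the unit sphere, the stated condition holds exactly when there is a constant $c$ such that
$$\|(x-x',s-s')\|\le c\,\|(Mx-s)-(Mx'-s')\|$$
for all pairs of points of $\Gamma(X)$ near $(\bar x,\bar s)$. Openness of the image then follows from invariance of domain. □

For a closed convex cone $C$, put $\Sigma(C)=\Sigma_C(0,0)$ and let $\mathcal S(C)$ be the set of matrices that are strongly regular at $(0,0)$. This set is open by Lemma 2.1. By homogeneity, $\Sigma(C)$ is the closure of the set of all differences $(x-x',s'-s)$ of points of $\Gamma(C)$. Homogeneity also shows that $M\in\mathcal S(C)$ exactly when the normal map
$$N_M(z)=M\Pi_C(z)+z-\Pi_C(z)$$
is a bi-Lipschitz homeomorphism of $R^n$. This agrees with the description in Section 1. The Lipschitz modulus of the solution as a function of $q$ is
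$$\ell(M)=\max\left\{\frac{\|v\|}{\|Mv+w\|}\ \Big|\ 0\ne(v,w)\in\Sigma(C)\right\}.\tag{2.1}$$
The set $\mathcal S(R^n_+)$ is the class of $P$-matrices [8].

**Lemma 2.2** *Let $K$ be a proper cone and $(v,w)\in\Sigma(K)$.*

(i) *We have $v^Tw\ge0$, $(-v,-w)\in\Sigma(K)$ and $(w,v)\in\Sigma(K^*)$.*

(ii) *If $v\in\operatorname{int}K$, then $w\in K^*$.*

*Moreover, $\mathcal S(K)$ contains all positive definite matrices, and every $M\in\mathcal S(K)$ is nonsingular with $M^{-1}\in\mathcal S(K^*)$.*

**Proof** On $\Gamma(K)$ we have $(x-x')^T(s'-s)=x^Ts'+x'^Ts\ge0$. Exchanging the two points, or the roles of $x$ and $s$, gives the rest of (i). If $x-x'\in\operatorname{int}K$, then $x\in\operatorname{int}K$. Hence $s=0$ and $s'-s\in K^*$. Passing to the closure gives (ii).

Since $K-K=R^n$, every pair $(v,0)$ lies in $\Sigma(K)$. The last assertions now follow from (i) and Lemma 2.1. □

We next define smoothings. Let $\phi$ be a $C^1$ map from an open subset of $R^n\times R^n\times R^m$ to $R^{n+m}$, where $m\ge0$. We call $\phi$ *$\delta$-accurate* on a closed ball $D\subset R^{2n}$ if the following hold.

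- The zeros $(x,s,\lambda)$ of $\phi$ with $(x,s)\in D$ form a compact set, and each such $(x,s)$ is within distance $\delta$ of $\Gamma(X)$.
- Each point of $\Gamma(X)\cap D$ is within distance $\delta$ of the $(x,s)$-part of some zero.

A family $\{\phi_\epsilon\}$ is a *smoothing of $X$ at $\bar x$* if, for every $(\bar x,\bar s)\in\Gamma(X)$, every sufficiently small ball centered there and every $\delta>0$, the map $\phi_\epsilon$ is $\delta$-accurate on that ball for all small $\epsilon>0$.

When $F'(x)=M$, the Jacobian of (1.3) is
$$J_\phi(M)=\begin{pmatrix}M&-I&0\\ \phi_x&\phi_s&\phi_\lambda\end{pmatrix}.\tag{2.2}$$
We say that the smoothing *preserves regularity at $\bar x$* if it has the following property. Whenever $M$ is strongly regular at some $(\bar x,\bar s)$, the matrix $J_{\phi_\epsilon}(M')$ is nonsingular for all small $\epsilon$, all $M'$ near $M$ and all zeros of $\phi_\epsilon$ with $(x,s)$ near $(\bar x,\bar s)$.

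A *barrier* for a set $X$ with nonempty interior is a convex $C^2$ function $f$ on $\operatorname{int}X$ that tends to $+\infty$ at the boundary. For $\mu>0$, the map $p_\mu=(I+\mu\nabla f)^{-1}$ is injective, nonexpansive and $C^1$ on $R^n$. It converges to $\Pi_X$ uniformly on bounded sets as $\mu\downarrow0$ [3]. The zeros of
$$\phi_\mu(x,s)=s+\mu\nabla f(x)\tag{2.3}$$
are the points $(p_\mu(z),p_\mu(z)-z)$, so (2.3) is a smoothing at every point of $X$. Its Jacobian (2.2) is singular exactly when $M+\mu\nabla^2f(x)$ is.

**Remark** Let $X=\{x\mid g(x)\ge0\}$ be given by concave $C^2$ functions satisfying Slater's condition. The perturbed Fischer–Burmeister equations of [14] say that $g_i(x)>0$ and $\lambda_ig_i(x)=\epsilon^2/2$. They are therefore (2.3) for $f=-\sum_i\log g_i$ and $\mu=\epsilon^2/2$, with the multipliers kept as auxiliary variables.

## 3. Test Matrices and a Criterion for Symmetry

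In this section, $K\subset R^n$ is an arbitrary proper cone. Lemma 2.2(ii) allows a strongly regular matrix to be nonmonotone in directions interior to $\pm K$.

**Lemma 3.1** *Suppose that*

(a) *$u^TMu>0$ for every nonzero $u\notin\operatorname{int}K\cup(-\operatorname{int}K)$;*

(b) *$M^Ty\in\operatorname{int}K^*$ for some $y\in K$.*

*Then both $M$ and $M^T$ belong to $\mathcal S(K)$.*

**Proof** Suppose that $Mv+w=0$ for a nonzero $(v,w)\in\Sigma(K)$. Then $v\ne0$ and $v^TMv=-v^Tw\le0$. By (a), after a change of sign, $v\in\operatorname{int}K$. Lemma 2.2 gives $w\in K^*$, and so $y^T(Mv+w)>0$, a contradiction. Thus $M\in\mathcal S(K)$.

Now take $q\in-\operatorname{int}K^*$. The corresponding solution $x\in K$ satisfies $Mx\in K^*-q\subset\operatorname{int}K^*$. Hence $M^T$ also satisfies (a) and (b). □

**Lemma 3.2** *Suppose that either $v^Tw<0$, or $v\in\operatorname{int}K$ and $w\notin K^*$. Then there is a matrix $M$ with $M,M^T\in\mathcal S(K)$ and $Mv+w=0$.*

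**Proof** If $v^Tw<0$, take the positive definite matrix
$$M=I-\frac{vv^T}{\|v\|^2}-\frac{ww^T}{v^Tw}.$$

In the remaining case $v^Tw\ge0$. Choose $y\in\operatorname{int}K$ with $y^Tw<0$, and note that $v$ and $y$ are linearly independent. Choose $c\in\operatorname{int}K^*$ with $c^Tv=-y^Tw$. This equality is the compatibility condition for the existence of a matrix $M_0$ with
$$M_0v=-w,\qquad M_0^Ty=c.$$
Decompose each vector as $u=\alpha(u)v+\beta(u)y+r(u)$, where $r(u)$ is orthogonal to $v$ and $y$. For $t,t'>0$, define $M$ by
$$u_1^TMu_2=u_1^TM_0u_2-t\,\alpha(u_1)\beta(u_2)+t'\,r(u_1)^Tr(u_2).$$
We still have $Mv=-w$ and $M^Ty=c$, so (b) holds.

Let $E$ be the compact set of unit vectors outside $\operatorname{int}K\cup(-\operatorname{int}K)$, and let $E_0=\{u\in E\mid r(u)=0\}$. Since $v$ and $y$ are interior to $K$, we have $\alpha\beta<0$ on $E_0$. Fix $t$ so large that $u^TM_0u-t\alpha(u)\beta(u)>0$ on $E_0$. This inequality persists on an open neighborhood of $E_0$. On the rest of $E$, the norm $\|r(u)\|$ is bounded away from zero. Hence (a) holds for large $t'$, and Lemma 3.1 applies. □

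These matrices severely restrict the subspaces that can be transversal to all strongly regular problems.

**Lemma 3.3** *Let $W\subset R^n\times R^n$ be a subspace of dimension at least $n$ containing a pair $(a,b)\in\operatorname{int}K\times\operatorname{int}K^*$. Suppose that*
$$M^Tv+w\ne0\qquad\forall M\in\mathcal S(K),\quad\forall(v,w)\in W\setminus\{0\}.\tag{3.1}$$
*Then $W$ is the graph of a nonsingular matrix $H$ satisfying*
$$Ha=b,\qquad HK=K^*,\qquad v^THv\ge0\quad\forall v\in R^n.\tag{3.2}$$

**Proof** Let $(v,w)\in W$. By Lemma 3.2 and (3.1), we have $v^Tw\ge0$ and
$$v\in\operatorname{int}K\ \Longrightarrow\ w\in K^*.\tag{3.3}$$
Applying Lemma 3.2 to $K^*$ and inverting the resulting matrix by Lemma 2.2, we also get
$$w\in\operatorname{int}K^*\ \Longrightarrow\ v\in K.\tag{3.4}$$
If $(0,w)\in W$, then (3.3) gives $b+tw\in K^*$ for every real $t$. Since $K^*$ is pointed, $w=0$. In the same way, $(v,0)\in W$ forces $v=0$. Thus $W$ is the graph of a nonsingular matrix $H$. Finally, (3.3) and (3.4) give $HK\subset K^*$ and $H^{-1}K^*\subset K$. □

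The matrix $H$ need not be symmetric, so self-duality requires a further argument.

**Lemma 3.4** *If every $(a,b)\in\operatorname{int}K\times\operatorname{int}K^*$ admits a matrix $H$ satisfying (3.2), then $K$ is symmetric.*

**Proof** Let $G$ be the group of linear automorphisms of $K$, so that $G^T$ is that of $K^*$. Products of the forms $H_2^{-1}H_1$ and $H_2H_1^{-1}$ show that $G$ is transitive on $\operatorname{int}K$ and $G^T$ is transitive on $\operatorname{int}K^*$. These sets are connected, so the same holds for the identity components $G_0$ and $G_0^T$.

Let $\mathfrak g$ be the Lie algebra of $G$, let $\mathfrak r$ be its radical, and put $\mathfrak n=[\mathfrak g,\mathfrak r]$. The elements of $\mathfrak n$ are nilpotent matrices [2, Ch. I, §5]. By Engel's theorem, any product of $n$ of them vanishes. Fix one matrix $H$ as in (3.2). Since $g\mapsto H^{-1}g^{-T}H$ is an automorphism of $G$, the map
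$$\theta(Z)=-H^{-1}Z^TH$$
is an automorphism of $\mathfrak g$. It therefore preserves $\mathfrak n$.

We first show that $\mathfrak n=0$. Otherwise there are $Z\in\mathfrak n$ and $u_0\in K$ with $Zu_0\ne0$. The last nonzero vector $Z^ku_0$ lies in $K$, because it is the limit of $k!\,t^{-k}e^{tZ}u_0$ as $t\to\infty$. Repeating this step finitely many times, we reach a nonzero $u\in K$ with $\mathfrak nu=0$ and $u=Zu'$ for some $Z\in\mathfrak n$ and $u'\in R^n$. Then
$$u^THu=u'^TZ^THu=-u'^TH\theta(Z)u=0.$$
Since $H+H^T$ is positive semidefinite, $Hu+H^Tu=0$. Taking duals in $HK=K^*$ gives $H^TK=K^*$. Thus $Hu$ and $H^Tu$ are nonzero elements of the pointed cone $K^*$, and their sum cannot vanish.

Consequently $\mathfrak g=\mathfrak z\oplus\mathfrak s$, where $\mathfrak z$ is the center and $\mathfrak s$ is semisimple. Let $Z\in\mathfrak z$. Choose $e\in\operatorname{int}K$ and $c>0$ with $ce\pm Ze\in K$. Applying $G_0$, which commutes with $Z$, and taking limits gives $cu\pm Zu\in K$ for all $u\in K$. Hence every extreme vector of $K$ is an eigenvector of $Z$. These vectors span $R^n$, so $R^n$ is the direct sum of the joint eigenspaces of $\mathfrak z$. Each of them is invariant under $\mathfrak s$.

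Fix a Cartan involution $\sigma$ of $\mathfrak s$. Every finite-dimensional real representation of $\mathfrak s$ has an inner product in which the adjoint of $Z$ is $-\sigma(Z)$; see [16]. Choose one on each joint eigenspace and make these spaces mutually orthogonal. In orthonormal coordinates for this inner product we have $\mathfrak g^T=\mathfrak g$, and hence $G_0^T=G_0$.

In these coordinates, $\operatorname{int}K$ and $\operatorname{int}K^*$ are both orbits of $G_0$. They intersect, since a nonzero separating vector would lie in $K^*\cap(-K)=\{0\}$. They therefore coincide, and $K=K^*$. □

## 4. Nonsymmetric Cones

Throughout this section, $K$ is a proper cone that is not symmetric. For later use we allow free variables and put
$$C=R^d\times K\subset R^n,\qquad d\ge0.$$
Vectors are split accordingly as $x=(x^1,x^2)$. By Lemma 3.4, we can fix $(a,b)\in\operatorname{int}K\times\operatorname{int}K^*$ for which no matrix satisfies (3.2). Put $\tilde a=(0,a)$ and $\tilde b=(0,b)$.

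**Lemma 4.1** *There are $\eta>0$ and finitely many closed segments in $\mathcal S(C)$ with the following property. If $n\times n$ matrices $A,B$ satisfy*
$$A^TA+B^TB=I,\qquad\|A^T\tilde b-B^T\tilde a\|\le\eta,\tag{4.1}$$
*then $\det(MA+B)$ is positive at one end of one of the segments and negative at the other.*

**Proof** First let (4.1) hold with $\eta=0$. We claim that $M_0A+B$ is singular for some $M_0\in\mathcal S(C)$. Suppose not. The subspace
$$W=\{(v,w)\mid A^Tw=B^Tv\}$$
has dimension $n$ and contains $(\tilde a,\tilde b)$. If $(v,w)\in W$ and $M^Tv+w=0$ with $M\in\mathcal S(C)$, then $(MA+B)^Tv=0$, so $(v,w)=0$.

Apply this to $M=\operatorname{diag}(I,M_2)$, which lies in $\mathcal S(C)$ for every $M_2\in\mathcal S(K)$. It follows that $(v,w)\mapsto(v^2,w^2)$ is injective on $W\cap\{v^1+w^1=0\}$ and that its image satisfies (3.1). The image has dimension at least $n-d$ and contains $(a,b)$. By Lemma 3.3, this contradicts the choice of $(a,b)$, and the claim follows.

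The polynomial $M\mapsto\det(MA+B)$ is not identically zero, because $B$ is injective on $\ker A$. It is affine in each entry of $M$ and hence harmonic. By the maximum principle, it takes both signs in every ball around $M_0$. Since $\mathcal S(C)$ is open, we obtain a segment with the required property for $(A,B)$.

The same segment serves all nearby pairs. By compactness, finitely many segments serve a neighborhood of the set defined by (4.1) with $\eta=0$. This neighborhood contains the set defined by (4.1) for small $\eta>0$. □

Let $\mathcal M\subset\mathcal S(C)$ be the union of these segments. It is compact and is chosen independently of any smoothing.

**Theorem 4.1** *There is $\delta>0$ with the following property. Let $\rho>0$, and let $\phi$ be $\delta\rho$-accurate for $\Gamma(C)$ on the ball of radius $\rho$ about the origin, with any number of auxiliary variables. Then there are $M\in\mathcal M$ and a zero $(x,s,\lambda)$ of $\phi$, with $\|(x,s)\|<\rho$, at which $J_\phi(M)$ is singular. This zero is a singular solution of (1.3) for the affine map with matrix $M$ and constant term $q=s-Mx$.*

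**Proof** By scaling we may take $\rho=1$. The function
$$\omega(x,s)=\|x^1\|^2+b^Tx^2+a^Ts^2$$
vanishes at the origin and is positive elsewhere on $\Gamma(C)$. Minimize $\omega$ over the compact set of zeros of $\phi$ with $\|(x,s)\|\le1$. All these pairs $(x,s)$ are within $\delta$ of $\Gamma(C)$, and one of them is within $\delta$ of the origin. Hence, for $\delta$ small enough independently of $\phi$, a minimizer satisfies
$$\|(x,s)\|<\min\{1,\eta/2\}.$$

If $\phi'$ is not surjective at this minimizer, or if its kernel contains a nonzero vector $(0,0,\dot\lambda)$, then (2.2) is singular for every $M$. Otherwise the zero set is locally a manifold with tangent space $\ker\phi'$. This tangent space projects one-to-one onto an $n$-dimensional space
$$\{(\dot x,\dot s)=(Ah,-Bh)\mid h\in R^n\},\qquad A^TA+B^TB=I.$$
The derivative of $\omega$ vanishes on this space, which means that
$$A^T\tilde b-B^T\tilde a=-2A^T(x^1,0).$$
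So (4.1) holds. By Lemma 4.1 and continuity, there are $M\in\mathcal M$ and $h\ne0$ with $(MA+B)h=0$. The corresponding tangent vector satisfies $M\dot x-\dot s=0$, so it is a null vector of (2.2). □

For smoothed projections and barriers, uniqueness is lost as well.

**Theorem 4.2** *Let $d=0$. There is $\delta>0$ such that, for every $C^1$ map $p:R^n\to R^n$ with $\|p-\Pi_K\|\le\delta$ on the unit ball, the equation*
$$Mp(z)+z-p(z)+q=0\tag{4.2}$$
*has at least three solutions for some $M\in\mathcal M$ and all $q$ in a nonempty open set. For every barrier $f$ of $K$ and every sufficiently small $\mu>0$, the same is true of*
$$Mx+q+\mu\nabla f(x)=0.\tag{4.3}$$

**Proof** There is $\gamma>0$ with
$$b^T\Pi_K(z)+a^T(\Pi_K(z)-z)\ge\gamma\|z\|\qquad\forall z.$$
Hence a minimizer $z_0$ of $b^Tp(z)+a^T(p(z)-z)$ on the unit ball satisfies $\|z_0\|\le2\delta\|a+b\|/\gamma$. For small $\delta$ it is an interior point, so $P=p'(z_0)$ satisfies $P^Tb=(I-P)^Ta$.

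Write $P=AT$ and $I-P=BT$, with $T$ nonsingular and $A^TA+B^TB=I$. By Lemma 4.1, $\det(MP+I-P)$ takes both signs on one of the segments. The degree of $N_M$ on the unit ball at $0$ is constant along this segment and equals $\pm1$. Choose $M$ on the segment so that the determinant has the opposite sign.

Put $\tilde N(z)=Mp(z)+z-p(z)$. Uniformly in $M\in\mathcal M$, the difference $\tilde N-N_M$ on the ball and the value $\tilde N(z_0)$ are $O(\delta)$, while $\|N_M\|$ is bounded away from zero on the unit sphere. For small $\delta$, the map $\tilde N$ therefore has the same degree as $N_M$ at all values near $\tilde N(z_0)$.

By Sard's theorem, we may choose a regular value arbitrarily close to $\tilde N(z_0)$. It has a preimage near $z_0$ whose sign is opposite to the degree, so it has at least two more. All three persist under small changes of the value. This proves the first assertion. The second follows by taking $p=p_\mu$ and $x=p_\mu(z)$, since $p_\mu$ is injective. □

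**Example 4.1** Let $K\subset R^3$ be defined by the four inequalities $x_3\pm x_1\ge0$ and $x_3\pm x_2\ge0$. Then $K^*=\{s\mid s_3\ge|s_1|+|s_2|\}$. Take
$$M=\begin{pmatrix}-5&0&6\\0&\frac1{20}&0\\-6&0&7\end{pmatrix},\qquad M^{-1}=\begin{pmatrix}7&0&-6\\0&20&0\\6&0&-5\end{pmatrix}.$$
We have $u^TM^{-1}u=7u_1^2+20u_2^2-5u_3^2$. Since $\frac17+\frac1{20}<\frac15$, the Cauchy–Schwarz inequality shows that this form is positive when $u\ne0$ and $|u_3|\le|u_1|+|u_2|$. Also $M^{-T}(-6,0,7)^T=(0,0,1)^T$. Lemma 3.1 gives $M^{-1}\in\mathcal S(K^*)$, so $M\in\mathcal S(K)$.

For $q=-\epsilon(6,0,5)^T$, the smoothed KKT system of [14] has the solution $x=(0,0,\epsilon)^T$, $\lambda_i=\epsilon/2$. Its reduced Jacobian there is $M+\operatorname{diag}(1,1,2)$, which annihilates $(3,0,2)^T$.

## 5. Symmetric Cones

Now let $K$ be symmetric. In suitable linear coordinates, it is the cone of squares of a Euclidean Jordan algebra with the trace inner product [9]. Let $f=-\log\det$ be its logarithmic barrier. We use the following facts from [17].

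- The matrix $\nabla^2f(x)$ is positive definite, is homogeneous of degree $-2$ in $x$, and maps $K$ onto $K^*$.
- For any $x,x'\in\operatorname{int}K$, there is a scaling point $y\in\operatorname{int}K$ with
$$\nabla^2f(y)x=-\nabla f(x'),\qquad\nabla^2f(y)x'=-\nabla f(x).\tag{5.1}$$

**Lemma 5.1** *If $H$ is symmetric positive definite and $HK=K^*$, then $(v,Hv)\in\Sigma(K)$ for every $v$.*

**Proof** The cone $K$ is self-dual for the inner product defined by $H$. Moreau's decomposition in this inner product gives $v=x-x'$ with $x,x'\in K$ and $x^THx'=0$. Both $(x,Hx')$ and $(x',Hx)$ belong to $\Gamma(K)$, and they produce the pair $(v,Hv)$. □

**Theorem 5.1** *Let $K$ be symmetric and $\mu>0$. Then $M\in\mathcal S(K)$ if and only if the matrices $M+\mu\nabla^2f(x)$, $x\in\operatorname{int}K$, are nonsingular with uniformly bounded inverses. In this case*
$$\ell(M)=\sup_{x\in\operatorname{int}K}\|(M+\mu\nabla^2f(x))^{-1}\|.\tag{5.2}$$

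**Proof** By homogeneity, the set
$$\Sigma'=\{(v,\mu\nabla^2f(x)v)\mid v\in R^n,\ x\in\operatorname{int}K\}$$
does not depend on $\mu$. Lemma 5.1 gives $\Sigma'\subset\Sigma(K)$.

For two zeros $(x,s)$ and $(x',s')$ of (2.3), equation (5.1) gives $s'-s=\mu\nabla^2f(y)(x-x')$. Every point of $\Gamma(K)$ is a limit of such zeros as $\mu\downarrow0$. Hence $\Sigma(K)$ is the closure of $\Sigma'$.

For any constant $c$, the inequality $\|v\|\le c\|Mv+w\|$ therefore holds on $\Sigma(K)$ if and only if it holds on $\Sigma'$. The theorem follows from Lemma 2.1 and (2.1). □

For nonlinear problems, this gives nonsingular smoothed Jacobians and bounded level sets, the two properties on which the global analysis in [14] rests.

**Corollary 5.1** *Let $K$ be symmetric. Suppose that $F'(x)\in\mathcal S(K)$, $\ell(F'(x))\le\ell_0$ and $\|F'(x)\|\le L$ for all $x\in\operatorname{int}K$. Put $c=1+(1+L)\ell_0$. Then each map*
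$$N^\mu(z)=F(p_\mu(z))+z-p_\mu(z),\qquad\mu>0,$$
*is a diffeomorphism of $R^n$ with a $c$-Lipschitz inverse. The map $N^0(z)=F(\Pi_K(z))+z-\Pi_K(z)$ is a homeomorphism of $R^n$ with a $c$-Lipschitz inverse. In particular, (1.2) has a unique solution.*

**Proof** Put $x=p_\mu(z)$, $M=F'(x)$ and $H=\mu\nabla^2f(x)$. The Jacobian of $N^\mu$ at $z$ is $(M+H)(I+H)^{-1}$. Its inverse is $I+(I-M)(M+H)^{-1}$, which has norm at most $c$ by (5.2). Hadamard's global inverse function theorem gives the first assertion.

Letting $\mu\downarrow0$, we obtain $\|z-z'\|\le c\|N^0(z)-N^0(z')\|$. Thus $N^0$ is injective and has closed range. Its range is also open by invariance of domain. □

## 6. Variational Inequality Problems

We return to a closed convex set $X$ and a point $\bar x\in X$.

**Assumption A** There is a $C^2$ diffeomorphism $\psi$ from a neighborhood of $\bar x$ onto a neighborhood of $0=\psi(\bar x)$ that maps $X$ locally onto $R^d\times K$, where $K$ is a proper cone in $R^{n-d}$.

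For sets with nonempty interior, this is $C^2$-cone reducibility [1]. It holds at every point of a full-dimensional polyhedron and at the apex of any proper cone. It also holds for $C^2$ inequality constraints with linearly independent active gradients. The zero-dimensional cone counts as symmetric.

**Theorem 6.1** *Let Assumption A hold. Then $X$ has a smoothing at $\bar x$ that preserves regularity at $\bar x$ if and only if $K$ is symmetric.*

**Proof** The $C^1$ diffeomorphism $(x,s)\mapsto(\psi(x),\psi'(x)^{-T}s)$ carries $\Gamma(X)$ locally onto $\Gamma(R^d\times K)$, and it carries smoothings to smoothings. Its derivative has the form
$$(\dot x,\dot s)\mapsto(T\dot x,\ T^{-T}\dot s+E\dot x),$$
where $T=\psi'(x)$ and $E$ depend continuously on $(x,s)$. This derivative maps the graph of $M$ to the graph of $(T^{-T}M+E)T^{-1}$. It also maps limits of difference quotients on one set to those on the other. By Lemma 2.1 and (2.2), both strong regularity and nonsingularity are invariant under this correspondence. We may therefore assume that $X=R^d\times K$ and $\bar x=0$.

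Suppose that $K$ is not symmetric, and let $\{\phi_\epsilon\}$ be any smoothing at $0$. Take $\rho_k\downarrow0$, and choose $\epsilon_k\downarrow0$ so that Theorem 4.1 applies to $\phi_{\epsilon_k}$ with radius $\rho_k$. We obtain matrices $M_k\in\mathcal M$ and zeros with $(x_k,s_k)\to0$ at which $J_{\phi_{\epsilon_k}}(M_k)$ is singular. A subsequence of $\{M_k\}$ converges to an element of $\mathcal M$, which is strongly regular at $(0,0)$. So regularity is not preserved.

Suppose next that $K$ is symmetric. Absorbing a linear map into $\psi$, we use the Jordan algebra coordinates of Section 5 and the smoothing (2.3) with barrier $f(x^2)$. If it does not preserve regularity, there is a matrix $M$, strongly regular at some $(0,\bar s)$, together with $M_k\to M$, $\mu_k\downarrow0$, zeros $(x_k,s_k)\to(0,\bar s)$ and unit vectors $v_k$ such that
$$M_kv_k+w_k=0,\qquad w_k=(0,H_kv_k^2),\qquad H_k=\mu_k\nabla^2f(x_k^2).$$
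Along a subsequence, $(v_k,w_k)\to(v,w)\ne0$ and $Mv+w=0$. We show that $(v,w)\in\Sigma_X(0,\bar s)$, contradicting Lemma 2.1. The free variables impose only the condition $w^1=0$, so in proving this inclusion we may take $d=0$.

Suppressing the index $k$ in the spectral data, write
$$x_k=\sum_i\xi_ic_i,\qquad s_k=\sum_i\sigma_ic_i,\qquad\xi_i\sigma_i=\mu_k,$$
where $\{c_i\}$ is a Jordan frame and $\sigma_1\ge\sigma_2\ge\cdots$. Let $r$ be the rank of $\bar s$, and put $\hat s_k=\sum_{i\le r}\sigma_ic_i$. Then $\hat s_k\to\bar s$.

The Peirce spaces $V_{ij}$, $i\le j$, of this frame form an orthogonal decomposition, and $H_k$ acts on $V_{ij}$ as multiplication by $\mu_k/(\xi_i\xi_j)=\sigma_i/\xi_j$ [9, Ch. IV]. This number tends to infinity when $i\le r$. Let $V_k$ be the sum of the spaces $V_{ij}$ with $i>r$, and let $\hat v_k$ be the projection of $v_k$ onto $V_k$. Since $\{w_k\}$ is bounded,
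$$v_k-\hat v_k\to0,\qquad w_k-H_k\hat v_k\in V_k^\perp.$$

The face $K_k=K\cap\hat s_k^\perp$ is the cone of squares of the subalgebra $V_k$, and $H_k$ maps it onto itself. Regard $K_k$ as a cone in $R^n$. Then $\Gamma(K_k)$ is invariant under adding elements of $V_k^\perp$ to $s$. Lemma 5.1, applied in $V_k$, therefore gives $(\hat v_k,w_k)\in\Sigma(K_k)$.

At a point of a closed convex set, the directional derivative of the projection onto that set is the projection onto the tangent cone [24]. Applying this to $-K^*$ at $-\hat s_k$ and using Moreau's decomposition, we get
$$\Pi_K(-\hat s_k+th)=t\,\Pi_{K_k}(h)+o(t)\qquad(t\downarrow0).$$
Thus every point of $\Gamma(K_k)$ is the initial velocity of a curve in $\Gamma(K)$ starting at $(0,\hat s_k)$. It follows that $\Sigma(K_k)\subset\Sigma_K(0,\hat s_k)$. Since $\Sigma_K$ has a closed graph, $(v,w)\in\Sigma_K(0,\bar s)$. □

**Corollary 6.1** *A polyhedron with nonempty interior has a smoothing that preserves regularity at $\bar x$ if and only if the normals of the facets containing $\bar x$ are linearly independent.*

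**Proof** The normals are independent exactly when the polyhedral cone $K$ in Assumption A is simplicial, and simplicial cones are symmetric. Conversely, let $K$ be polyhedral and symmetric. The group $G_0$ fixes each of the finitely many extreme rays, so it is diagonal in a basis of extreme vectors. The orbit $\operatorname{int}K$ of the sum of these vectors lies in the cone that they generate. Hence $K$ is simplicial. □

## 7. Generalized Jacobians

Clarke's inverse function theorem shows that $M\in\mathcal S(K)$ whenever
$$MP+I-P\ \text{ is nonsingular for all }P\in\partial\Pi_K(0),\tag{7.1}$$
where $\partial$ denotes the generalized Jacobian [8]. Lemma 3.3 also determines when the converse holds.

**Theorem 7.1** *Let $K$ be a proper cone. Then (7.1) holds for every $M\in\mathcal S(K)$ if and only if $K$ is the image of $R^n_+$ under an orthogonal matrix.*

**Proof** For $K=R^n_+$, each $P$ is diagonal with entries in $[0,1]$. The determinant of $MP+I-P$ is then a convex combination of $1$ and the principal minors of $M$, all of which are positive.

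Conversely, assume (7.1) for all $M\in\mathcal S(K)$, and let $n\ge2$. The convex set $\partial\Pi_K(0)$ consists of symmetric matrices. By homogeneity it contains every Jacobian $\Pi_K'(z)$, and in particular $0$ and $I$. Fix $P\in\partial\Pi_K(0)$ and $e\in\operatorname{int}K\cap\operatorname{int}K^*$. For small $t\ge0$, put
$$P_t=\tfrac12(1-t)I+tP,\qquad H_t=P_t^{-1}-I.$$
We have $H_te\in\operatorname{int}K^*$. Since $MP_t+I-P_t=(M+H_t)P_t$ and $H_t$ is symmetric, the graph of $H_t$ satisfies (3.1). Lemma 3.3 gives $H_tK=K^*$.

At $t=0$ this says that $K=K^*$, so $H_t$ is a curve in the automorphism group $G$. Its derivative $2I-4P$ at $t=0$ belongs to $\mathfrak g$. Since $I\in\mathfrak g$, we get $P\in\mathfrak g$.

For $(x,s)\in\Gamma(K)$, the function $\tau\mapsto s^Te^{\tau P}x$ is nonnegative on $R$ and vanishes at $0$. Hence $s^TPx=0$. This applies to $P=\Pi_K'(z)$ for almost every $z$. By integration and continuity,
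$$s^T\Pi_K(z+tx)=s^T\Pi_K(z)\qquad\forall z\in R^n,\ t\in R.\tag{7.2}$$

Let $x$ span an exposed ray of $K$, say $K\cap s^\perp=R_+x$ with $s\in K^*$, and let $y\in K$. Since $\Pi_K(-y)=0$, equation (7.2) gives $\Pi_K(tx-y)=\alpha x$. Here $\alpha>0$ for large $t$, because $\Pi_K(tx-y)/t\to x$. Moreau's decomposition now gives
$$y=(t-\alpha)x+y',\qquad y'\in K,\qquad x^Ty'=0,$$
and $t-\alpha=x^Ty/\|x\|^2\ge0$. If $y$ spans a different extreme ray, this forces $x^Ty=0$.

The exposed rays of $K$ are thus mutually orthogonal. By Straszewicz's theorem they generate $K$, which is therefore an orthant. □

**Example 7.1** Let $K=\{x\in R^3\mid x_3\ge(x_1^2+x_2^2)^{1/2}\}$, and take $M$ from Example 4.1. The matrix $M^{-1}$ again satisfies Lemma 3.1 with $y=(-6,0,7)^T$, so $M\in\mathcal S(K)$. The average of the Jacobians of $\Pi_K$ at $(0,\pm1,\frac13)^T$ is $P=\operatorname{diag}(\frac23,\frac12,\frac12)$, and $MP+I-P$ annihilates $(1,0,1)^T$. Thus (7.1) fails, although the smoothed Jacobians have uniformly bounded inverses by Theorem 5.1.

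## 8. Discussion

We have shown that the difference between complementarity problems and general variational inequalities observed in [14] comes from the geometry of the feasible set. Under Assumption A, some smoothing inherits nonsingularity from strong regularity exactly when the local cone is symmetric. On other cones, including every nonsimplicial proper polyhedral cone, neither another smoothing function nor additional variables can restore this implication.

The negative results concern one smoothing that must serve all strongly regular problems on a given set. They do not exclude a smoothing designed for a particular $F$, and they do not assert that a particular algorithm diverges. For barrier smoothings, the matrices that cause the failure cannot be positive definite, so strongly monotone problems are unaffected.

Two questions remain. One is the classification for convex sets that are not cone reducible. The other is whether, on a symmetric cone, the smoothed Jacobians stay nonsingular for all limits of matrices in $\mathcal S(K)$, as they do for $P_0$-matrices on the orthant.

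## References

[1] J.F. Bonnans and A. Shapiro (2000). *Perturbation Analysis of Optimization Problems*, Springer, New York.

[2] N. Bourbaki (1989). *Lie Groups and Lie Algebras, Chapters 1–3*, Springer, Berlin.

[3] H. Brezis (1973). *Opérateurs Maximaux Monotones et Semi-groupes de Contractions dans les Espaces de Hilbert*, North-Holland, Amsterdam.

[4] X. Chen and H.-D. Qi (2006). Cartesian P-property and its applications to the semidefinite linear complementarity problem. *Math. Programming* **106** 177-201.

[5] X. Chen and S. Xiang (2007). Perturbation bounds of P-matrix linear complementarity problems. *SIAM J. Optim.* **18** 1250-1265.

[6] C.B. Chua and P. Yi (2010). A continuation method for nonlinear complementarity problems over symmetric cones. *SIAM J. Optim.* **20** 2560-2583.

[7] C. Ding, F. Feng and X. Li (2026). *Semismooth Newton methods for degenerate polyhedral projection*, arXiv:2607.12551.

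[8] F. Facchinei and J.S. Pang (2003). *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York.

[9] J. Faraut and A. Korányi (1994). *Analysis on Symmetric Cones*, Oxford University Press, Oxford.

[10] M.S. Gowda and R. Sznajder (2006). Automorphism invariance of P- and GUS-properties of linear transformations on Euclidean Jordan algebras. *Math. Oper. Res.* **31** 109-123.

[11] M.S. Gowda, R. Sznajder and J. Tao (2004). Some P-properties for linear transformations on Euclidean Jordan algebras. *Linear Algebra Appl.* **393** 203-232.

[12] O. Güler (1996). Barrier functions in interior point methods. *Math. Oper. Res.* **21** 860-885.

[13] B. Kummer (1991). Lipschitzian inverse functions, directional derivatives, and applications in $C^{1,1}$ optimization. *J. Optim. Theory Appl.* **70** 561-582.

[14] D. Li and M. Fukushima (1998). *Broyden-like methods for variational inequality and nonlinear complementarity problems with global and superlinear convergence*, manuscript, Kyoto University.

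[15] D. Li and M. Fukushima (2001). Globally convergent Broyden-like methods for semismooth equations and applications to VIP, NCP and MCP. *Ann. Oper. Res.* **103** 71-97.

[16] G.D. Mostow (1955). Self-adjoint groups. *Ann. of Math.* **62** 44-55.

[17] Yu.E. Nesterov and M.J. Todd (1997). Self-scaled barriers and interior-point methods for convex programming. *Math. Oper. Res.* **22** 1-42.

[18] L. Qi and D. Sun (2002). Smoothing functions and smoothing Newton method for complementarity and variational inequality problems. *J. Optim. Theory Appl.* **113** 121-147.

[19] S.M. Robinson (1980). Strongly regular generalized equations. *Math. Oper. Res.* **5** 43-62.

[20] S.M. Robinson (1992). Normal maps induced by linear transformations. *Math. Oper. Res.* **17** 691-714.

[21] D. Sun (2006). The strong second-order sufficient condition and constraint nondegeneracy in nonlinear semidefinite programming and their implications. *Math. Oper. Res.* **31** 761-776.

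[22] E.B. Vinberg (1965). The structure of the group of automorphisms of a homogeneous convex cone. *Trans. Moscow Math. Soc.* **13** 63-93.

[23] C. Walsh (2018). Gauge-reversing maps on cones, and Hilbert and Thompson isometries. *Geom. Topol.* **22** 55-104.

[24] E.H. Zarantonello (1971). Projections on convex sets in Hilbert space and spectral theory. E.H. Zarantonello ed. *Contributions to Nonlinear Functional Analysis*, Academic Press, New York, 237-424.
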